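# Sharp step length limits for multi-step inertial golden ratio-based algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far extrapolation can raise the step length bound $2/\|\mathcal B\|^2$ of the CQ algorithm for consistent split feasibility problems in Hilbert spaces. The steps are prescribed, the gradient is evaluated at the current iterate, and the extrapolation is deterministic, possibly adaptive and of unlimited memory. For constant steps and exact projections, the limit is $3/\|\mathcal B\|^2$. For every step strictly between $1/\|\mathcal B\|^2$ and this limit, an anchored inertial golden ratio algorithm converges strongly to the minimum-norm solution. At or above the limit, no extrapolation drives the residual to zero on all problems. For variable steps with $2\le\tau_n\|\mathcal B\|^2\le3$ that satisfy a concavity condition, the optimal worst-case residual has exact order $\prod_{j<n}(\tau_j\|\mathcal B\|^2/3)$. Under half-space relaxation, no extrapolation improves the constant $2$. Finally, we find the exact step length range of the alternating golden ratio step for every weight in $[-1,1]$. Its largest endpoint is $(1+\sqrt2)/\|\mathcal B\|^2$.

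**Keywords:** Split feasibility problem; golden ratio algorithm; multi-step inertial method; step length; lower bound

**AMS 2020 Classification:** 47J25; 65K15; 90C25; 90C60

## 1 Introduction

Let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [1] is to

$$\text{find } u\in\mathcal C\ \text{ with }\ \mathcal Bu\in\mathcal Q. \tag{1}$$

We always assume that its solution set $\Omega$ is nonempty. Put $\rho(u)=\mathcal Bu-P_{\mathcal Q}\mathcal Bu$ and $g=\frac12\|\rho\|^2$, so that $\nabla g=\mathcal B^*\rho$. We call $\|\rho(u)\|$ the *residual*. Byrne's CQ algorithm [2],

$$u_{n+1}=P_{\mathcal C}(u_n-\tau\nabla g(u_n)),$$

converges weakly when $0<\tau\|\mathcal B\|^2<2$. Yang [3] kept this range while replacing $\mathcal C$ and $\mathcal Q$ by subgradient half-spaces. See [4] for both results in Hilbert spaces.

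Many variants add an extrapolation, such as Polyak's inertial term [5] or its multi-step versions [6]. Malitsky [7] introduced the golden ratio step

$$v_n=(1-\xi)u_n+\xi v_{n-1}, \tag{2}$$

where $\xi=1/\phi$ and $\phi=(1+\sqrt5)/2$. Its parameter range for variational inequalities was enlarged in [8, 9], and Zhang and Chu [10] proposed applying it only for odd $n$. Ahmad, Kumam and Seangwattana [11] combined both versions, for any $\xi\in[0,1)$, with multi-step inertia and obtained strongly convergent algorithms for (1). They evaluate a gradient at $v_n$ and treat the inertial terms as vanishing perturbations. Their step length restriction is therefore the same with or without extrapolation.

This raises the question of whether such extrapolations can permit longer steps, and how much longer. We study the general scheme

$$u_{n+1}=P_{\mathcal C}(w_n-\tau_n\nabla g(u_n)),\qquad w_n\in\operatorname{span}\{u_0,\dots,u_n\}, \tag{3}$$

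in which the gradient is taken at $u_n$, as in [5, 7]. Write $\ell_n=\tau_n\|\mathcal B\|^2$. When $\mathcal C=\mathcal H_1$, scheme (3) contains every linear-span gradient method that gives positive weight to its newest gradient, and $\tau_n$ is that weight. We prove the following.

- For constant $\ell_n=\ell>0$, some deterministic choice of $w_n$ drives the residual to zero on all problems if and only if $\ell<3$. For $1<\ell<3$, step (2) and one inertial term suffice.
- If $\ell_n\in[2,3]$ and $a_n=\prod_{j<n}(3/\ell_j)$ is concave in $n$, the optimal worst-case residual lies between $\frac19$ and $5$ times $\|\mathcal B\|\operatorname{dist}(u_0,\Omega)/a_n$.
- For constant steps, the limit drops from $3$ to $2$ under half-space relaxation. It is $1+\sqrt2$ for the alternating golden ratio step with the best weight $\xi\in[-1,1]$.

The closest positive results concern the optimized gradient method [12] and its proximal version [13], whose weights on the newest gradient tend to $3/\|\mathcal B\|^2$. Bok and Altschuler [14] proved an $O(1/N^2)$ objective bound for the final iterate of the proximal version. A stationary relative for strongly convex problems is analyzed in [15]. Our algorithms in Section 3 follow the design principle of [13, 14], in which each gradient is stored together with the next normal vector. For $a_n$ of order $n$, our upper bound has the same order as theirs.

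Our main contribution is the lower bound and the matching rate for prescribed steps. The bounds in [16, 17, 18] leave the steps free, so they cannot detect a step length limit. Those in [19, 20] concern gradient descent and the heavy-ball method with predetermined parameters. We use the resisting oracle idea of [16], with a construction that, as far as we know, is new. The long steps of [21] are interleaved with short ones, and the range $\ell<4$ of [22] requires under-relaxation, which reduces the weight of the newest gradient. Neither conflicts with our results.

Section 2 collects two lemmas. Section 3 presents the long-step algorithms, Section 4 proves the lower bounds, and Section 5 treats the alternating step. Sections 6 and 7 contain examples and concluding remarks.

## 2 Preliminaries

Dividing $\mathcal B$ and $\mathcal Q$ by $\|\mathcal B\|$ and replacing $\tau_n$ by $\ell_n$ leaves the iterates unchanged. **In all proofs we therefore take $\|\mathcal B\|=1$ and $\tau_n=\ell_n$.**

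We write $N_{\mathcal C}(u)$ for the normal cone, so that $x-P_{\mathcal C}x\in N_{\mathcal C}(P_{\mathcal C}x)$. Since $g$ is convex with $1$-Lipschitz gradient, we have [23]

$$\tfrac12\|\nabla g(x)-\nabla g(y)\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac12\|x-y\|^2. \tag{4}$$

If $x_n\in\mathcal C$ and $\rho(x_n)\to0$, every weak cluster point of $\{x_n\}$ lies in $\Omega$. If, in addition, $\|x_n-z\|$ converges for each $z\in\Omega$, then Opial's lemma [23] gives weak convergence to a solution.

**Definition 1** An *extrapolation rule* is a deterministic choice of $w_n$ in (3) that depends on $\mathcal Q$ only through $\rho(u_0),\dots,\rho(u_n)$.

**Lemma 1** *Let $\|\mathcal B\|=1$ and $k(u)=(I-\mathcal B\mathcal B^*)^{1/2}\rho(u)$. Then $\|\rho\|^2=\|\nabla g\|^2+\|k\|^2$. For $z\in\Omega$, $\theta\in[0,1]$ and $u,u'\in\mathcal H_1$,*

$$\big\langle\nabla g(u),\,u-z-\nabla g(u)-\theta(u'-z-\nabla g(u'))\big\rangle\ge\langle k(u),k(u)-\theta k(u')\rangle. \tag{5}$$

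*In particular, $\langle\nabla g(u),u-z\rangle\ge\|\rho(u)\|^2$.*

**Proof** Testing $\rho(u)\in N_{\mathcal Q}(P_{\mathcal Q}\mathcal Bu)$ at the point $\theta P_{\mathcal Q}\mathcal Bu'+(1-\theta)\mathcal Bz\in\mathcal Q$ gives

$$\langle\nabla g(u),u-z-\theta(u'-z)\rangle\ge\langle\rho(u),\rho(u)-\theta\rho(u')\rangle.$$

Now use $\langle\rho(u),\rho(u')\rangle=\langle\nabla g(u),\nabla g(u')\rangle+\langle k(u),k(u')\rangle$. ∎

As in [11], strong convergence will come from a Halpern-type anchor at the origin.

**Assumption 1** $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and the perturbations $p_n\in\mathcal H_1$ satisfy $\|p_n\|/\beta_n\to0$.

**Lemma 2** *Under Assumption 1, let $z=P_\Omega0$, $x_n\in\mathcal C$ and $e_n=p_n-\beta_nx_n$. Suppose that $W_n\ge0$, $\chi_n\ge\|\rho(x_n)\|^2$ and, for constants $c,\mu,M>0$,*

$$\begin{aligned}W_{n+1}&\le W_n-c\chi_n+\mu\langle e_n,x_n-z\rangle+M\|e_n\|^2,\\ W_{n+1}&\le M(\|x_n-z\|^2+\chi_n+\|e_n\|^2).\end{aligned} \tag{6}$$

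*Then $W_n\to0$.*

**Proof** Fix $\varepsilon>0$. There is $M_\varepsilon$ such that

$$-\langle z,x-z\rangle\le\tfrac12\|x-z\|^2+\varepsilon+M_\varepsilon\|\rho(x)\|^2\qquad(x\in\mathcal C).$$

Otherwise, points violating this with $M_\varepsilon=1,2,\dots$ would be bounded and have vanishing residuals. A weak cluster point $\bar x\in\Omega$ would then satisfy $\langle-z,\bar x-z\rangle\ge\varepsilon$, contrary to $z=P_\Omega0$.

Put $s_n=\|x_n-z\|^2$. Then $-\langle x_n,x_n-z\rangle\le-s_n/2+\varepsilon+M_\varepsilon\chi_n$. Both $|\langle p_n,x_n-z\rangle|$ and $\|e_n\|^2$ are $o(\beta_n)(1+s_n)$. For large $n$, the first inequality in (6) thus yields

$$W_{n+1}\le W_n-\tfrac{\mu\beta_n}{4}(s_n+\chi_n+\|e_n\|^2)+2\mu\varepsilon\beta_n.$$

By the second, $\big(1+\frac{\mu\beta_n}{4M}\big)(W_{n+1}-8M\varepsilon)\le W_n-8M\varepsilon$. Since $\sum\beta_n=\infty$, we obtain $\limsup W_n\le8M\varepsilon$. ∎

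## 3 Inertial golden ratio algorithms with long steps

We begin with constant steps.

> **Algorithm 1** Inertial golden ratio algorithm with perturbations
>
> **Initialization:** Take $\ell=\tau\|\mathcal B\|^2\in(1,3)$, $\xi=\frac{\ell-1}{2\ell}$ and $v_0=u_0\in\mathcal C$.
>
> **Step 1.** Compute $w_n=v_n+\ell(u_n-v_n)$.
>
> **Step 2.** Compute $u_{n+1}=P_{\mathcal C}(w_n-\tau\nabla g(u_n)+e_n)$, where $e_n=p_n-\beta_nu_n$.
>
> **Step 3.** Compute $v_{n+1}=(1-\xi)u_{n+1}+\xi v_n$.

**Remark 1** For $n\ge1$ we have $w_n=v_n+\frac{\ell(\ell-1)}{\ell+1}(v_n-v_{n-1})$. This is the inertial term on the golden ratio averages used in [11], but with a fixed coefficient. For $p_n=0$, the algorithm has the form (3).

We first prove an energy estimate. Its weights will be needed for variable steps.

**Lemma 3** *Let $\|\mathcal B\|=1$, $z\in\Omega$, $r\in(0,1]$, $\omega=1+2r$ and $u_n,v_n\in\mathcal C$. Let $0<b_n\le a_n\le a_{n+1}$ and $a_{n+1}+2rb_n\le\omega a_n$. Put*

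$$U_n=a_n(u_n-z),\quad V_n=b_n(v_n-z),\quad G_n=a_n\nabla g(u_n),\quad K_n=a_nk(u_n).$$

*Suppose that, for $n\ge0$ and some vectors $T_{n+1},e_n$ with $T_{n+1}+e_n/\omega\in N_{\mathcal C}(u_{n+1})$,*

$$U_{n+1}=V_n+\omega(U_n-V_n-G_n-T_{n+1}),\qquad\omega V_{n+1}=(1+r)U_{n+1}+rV_n.$$

*Define $D_n=(U_n-V_n)/r$ and $E_n=\|D_n\|^2+\frac12\|K_{n-1}\|^2+\frac12\|T_n\|^2$. Then, for $n\ge1$,*

$$E_{n+1}\le E_n-(1-r^2)\|D_n\|^2+\tfrac2\omega\langle e_n,D_{n+1}\rangle-\tfrac1\omega\langle e_{n-1},D_{n+1}-rD_n\rangle. \tag{7}$$

**Proof** The two recursions give

$$D_{n+1}=(U_{n+1}-V_n)/\omega=rD_n-G_n-T_{n+1}. \tag{8}$$

Hence $U_n-U_{n-1}+G_{n-1}=2rD_n-T_n$. Apply (5) to $u_n,u_{n-1}$ with $\theta=a_{n-1}/a_n$ and multiply by $a_n^2$. Using (8), we obtain

$$\begin{aligned}\tfrac12\|K_n\|^2-\tfrac12\|K_{n-1}\|^2&\le\langle G_n,2rD_n-G_n-T_n\rangle\\&=r^2\|D_n\|^2-\|D_{n+1}+T_{n+1}\|^2+\langle T_n,T_{n+1}+D_{n+1}-rD_n\rangle.\end{aligned}$$

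Since $\langle T_n,T_{n+1}\rangle\le\frac12\|T_n\|^2+\frac12\|T_{n+1}\|^2$, it follows that

$$E_{n+1}\le E_n-(1-r^2)\|D_n\|^2-2\langle T_{n+1},D_{n+1}\rangle+\langle T_n,D_{n+1}-rD_n\rangle. \tag{9}$$

Let $N_n=T_n+e_{n-1}/\omega$ and $\nu_n=\langle N_n,u_n-z\rangle$. Then $\langle N_n,x-z\rangle\le\nu_n$ for all $x\in\mathcal C$, and in particular $\nu_n\ge0$. Also, $\omega(D_{n+1}-rD_n)=U_{n+1}+2rV_n-\omega U_n$. Therefore

$$\begin{aligned}r\langle N_n,D_n\rangle&\ge(a_n-b_n)\nu_n\ge0,\\ \omega\langle N_n,D_{n+1}-rD_n\rangle&\le(a_{n+1}+2rb_n-\omega a_n)\nu_n\le0.\end{aligned} \tag{10}$$

Substitution in (9) gives (7). ∎

**Theorem 1** *Let $\{u_n\}$ be generated by Algorithm 1.*

*(i) Under Assumption 1, $u_n\to P_\Omega0$ strongly.*

*(ii) If $\beta_n=0$ and $p_n=0$ for all $n$, then $\sum\|\rho(u_n)\|^2<\infty$ and $\{u_n\}$ converges weakly to a solution.*

**Proof** Fix $z\in\Omega$. Lemma 3 applies with $a_n=b_n=1$, $\omega=\ell$ and $r=(\ell-1)/2<1$. All constants below depend only on $r$. Put

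$$\gamma=\frac{1+r}{1-r},\qquad Y_n=V_n+\gamma rD_n,\qquad\Delta_n^2=\|D_n\|^2+\|D_{n+1}\|^2.$$

From $V_{n+1}-V_n=(1+r)D_{n+1}$ and (8), we find

$$Y_{n+1}-Y_n=\gamma(D_{n+1}-rD_n)=-\gamma(G_n+T_{n+1}).$$

The vectors $Y_n,Y_{n+1},U_n,U_{n+1}$ differ from one another by $O(\Delta_n)$. The vectors $G_n,K_n,T_{n+1}$ are $O(\|\rho(u_n)\|+\Delta_n)$. Moreover,

$$\langle G_n,U_n\rangle\ge\|\rho(u_n)\|^2,\qquad\langle T_{n+1},U_{n+1}\rangle\ge-\langle e_n,U_{n+1}\rangle/\ell.$$

Expanding the square and using Young's inequality, we get

$$\|Y_{n+1}\|^2\le\|Y_n\|^2-\|\rho(u_n)\|^2+\tfrac{2\gamma}{\ell}\langle e_n,U_n\rangle+M_1(\Delta_n^2+\|e_n\|^2).$$

Next, let $\theta=(1-r^2)/2$ and $E_n'=E_n-\theta\|D_n\|^2\ge\frac12\|D_n\|^2$. By (7) and Young's inequality,

$$E_{n+1}'\le E_n'-\tfrac\theta2\Delta_n^2+M_2(\|e_n\|^2+\|e_{n-1}\|^2).$$

Consequently, (6) holds for $n\ge1$ with $x_n=u_n$, $c=1$, $\mu=2\gamma/\ell$ and

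$$W_n=\|Y_n\|^2+\frac{2(M_1+1)}{\theta}\big(E_n'+M_2\|e_{n-1}\|^2\big),\qquad\chi_n=\|\rho(u_n)\|^2+\Delta_n^2.$$

In case (i), take $z=P_\Omega0$. Lemma 2 gives $Y_n\to0$ and $D_n\to0$, so $U_n\to0$.

In case (ii), $W_n$ converges and $\sum\chi_n<\infty$. Thus $E_n'\to0$ and $Y_n-U_n\to0$, so $\|u_n-z\|$ converges. Opial's lemma completes the proof. ∎

We now allow the steps to approach the limit.

**Assumption 2** $\ell_n\in[2,3]$, and the increments $d_n=a_{n+1}-a_n$ of the sequence $a_n=\prod_{j<n}(3/\ell_j)$ are nonincreasing.

In particular, $a_0=1$ and $0\le d_n\le\frac12$.

> **Algorithm 2** Weighted inertial golden ratio algorithm
>
> **Initialization:** Take steps satisfying Assumption 2, $b_0=1-d_0/2$ and $v_0=u_0\in\mathcal C$.
>
> **Step 1.** Compute $\delta_n=a_{n+1}-3a_n+2b_n$ and $w_n=(3a_nu_n-2b_nv_n+\delta_nu_0)/a_{n+1}$.
>
> **Step 2.** Compute $u_{n+1}=P_{\mathcal C}(w_n-\tau_n\nabla g(u_n))$.
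>
> **Step 3.** Compute $b_{n+1}=(2a_{n+1}+b_n)/3$, $\xi_n=b_n/(3b_{n+1})$ and $v_{n+1}=(1-\xi_n)u_{n+1}+\xi_nv_n$.

**Theorem 2** *Under Assumption 2, Algorithm 2 satisfies*

$$\|\rho(u_n)\|\le5\|\mathcal B\|\operatorname{dist}(u_0,\Omega)\prod_{j<n}\frac{\ell_j}{3}\qquad(n\ge0).$$

**Proof** Let $z=P_\Omega u_0$ and $R=\|u_0-z\|$, so that $\|\rho(u_0)\|\le R$. Direct substitution gives

$$\delta_0=0,\qquad\delta_{n+1}=d_{n+1}-d_n+\delta_n/3.$$

Hence $\delta_n\le0$ and $\sum|\delta_n|\le\frac32d_0\le\frac34$. By induction, $0<b_n\le a_n$ and $v_n\in\mathcal C$. Since $a_{n+1}\ell_n=3a_n$, Lemma 3 applies with $r=1$ and $e_n=\delta_n(u_0-z)$.

We have $D_0=\frac{d_0}2(u_0-z)$. As $e_0=0$, (10) gives $\langle T_1,D_1\rangle\ge0$. By (8) and Lemma 1,

$$E_1\le\|D_0-G_0\|^2+\|K_0\|^2\le\tfrac{d_0^2}{4}R^2+(1-d_0)\|\rho(u_0)\|^2\le R^2.$$

Fix $N$ and put $X=\max_{1\le n\le N}\sqrt{E_n}$. Summing (7) gives

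$$X^2\le R^2+\tfrac43X\sum\|e_n\|\le R^2+RX.$$

Thus $X\le\phi R$ for every $N$. For $n\ge1$, (8) now yields

$$\begin{aligned}a_n\|\rho(u_n)\|&=(\|G_n\|^2+\|K_n\|^2)^{1/2}\\&\le\|D_n\|+\|D_{n+1}\|+(\|T_{n+1}\|^2+\|K_n\|^2)^{1/2}\\&\le\sqrt{E_n}+\sqrt{3E_{n+1}}\le(1+\sqrt3)\phi R\le5R.\qquad∎\end{aligned}$$

## 4 Limits for arbitrary multi-step inertial algorithms

In this section, $\mathcal C=\mathcal H_1$ has an orthonormal basis $f_0,f_1,\dots$, and $F_n=\operatorname{span}\{f_0,\dots,f_n\}$, with $F_{-1}=\{0\}$.

**Theorem 3** *Let $\mathcal H_2=\mathcal H_1\oplus\mathbb R\sigma$ with $\|\sigma\|=1$, let $\mathcal B$ be the inclusion, and let $u_0=3f_0$. Suppose that $\kappa_n>0$ and*

$$\ell_n\ge2\kappa_n^2+\max\{1,\,2-\kappa_n\}\qquad(n\ge0). \tag{11}$$

*For every extrapolation rule there is a closed convex set $\mathcal Q\ni0$ on which (3) satisfies*

$$\|u_n\|\ge\|\rho(u_n)\|\ge\sqrt2\prod_{j<n}\kappa_j\qquad\text{for all }n\ge0.$$

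**Proof** Put $t_n=\prod_{j<n}\kappa_j$. We construct decompositions $u_n=Z_n+\rho_n$ in $\mathcal H_2$ and report $\rho_n$ to the rule as the value of $\rho(u_n)$. Define

$$\Gamma_n=\{x\in\mathcal H_2:\langle\rho_j,x-Z_j\rangle\le0\text{ for all }j\le n\},\qquad\Gamma_{-1}=\mathcal H_2.$$

We maintain the following properties, where $s_n\ge0$, $M_n=t_n\cosh s_n$ and $\eta_n=t_n\exp(-s_n)$:

(a) $u_n\in F_n$, $Z_n\in F_{n+1}\oplus\mathbb R\sigma$, $\langle Z_n,f_{n+1}\rangle=t_n$ and $\langle Z_n,\sigma\rangle=M_n$;

(b) $Z_n-\eta_n\sigma\in\Gamma_{n-1}$;

(c) $\langle\rho_n,Z_n-p\rangle\ge0$ for $p\in\{0,Z_0,\dots,Z_{n-1}\}$.

By (a), $\langle\rho_j,f_{j+1}\rangle=-t_j$ and $\langle\rho_j,\sigma\rangle=-M_j<0$. So (b) implies $Z_n\in\Gamma_{n-1}$. Together with (c), this shows inductively that $0,Z_0,\dots,Z_n\in\Gamma_n$.

For $n=0$, take $Z_0=2f_0+f_1+\sigma$, $\rho_0=f_0-f_1-\sigma$ and $s_0=0$.

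*Construction for $n\ge1$.* Write $t=t_{n-1}$, $y=t_n$ and $\ell=\ell_{n-1}$. Whatever $w_{n-1}\in F_{n-1}$ the rule selects, the point $u_n=w_{n-1}-\ell\mathcal B^*\rho_{n-1}$ lies in $F_n$ and satisfies $\langle u_n,f_n\rangle=\ell t$. Set

$$h=tf_n-yf_{n+1},\qquad Z^\circ=P_{\Gamma_{n-1}}(u_n-h),\qquad\nu=u_n-h-Z^\circ.$$

Since $\Gamma_{n-1}$ is a polyhedron, $\nu=\sum_{j<n}\lambda_j\rho_j$ with $\lambda_j\ge0$ and $\lambda_j\langle\rho_j,Z^\circ-Z_j\rangle=0$. With $\lambda=\lambda_{n-1}$, we have

$$\langle Z^\circ,f_n\rangle=(\ell-1+\lambda)t,\qquad\langle Z^\circ,f_{n+1}\rangle=y,\qquad m:=\langle Z^\circ,\sigma\rangle=\sum_{j<n}\lambda_jM_j\ge0.$$

Define $s_n$ by $m=y\sinh s_n$, and put

$$Z_n=Z^\circ+\eta_n\sigma,\qquad\rho_n=\nu+h-\eta_n\sigma.$$

Properties (a) and (b) hold by construction.

*Verification of (c).* Using $\langle\nu,\sigma\rangle=-m$ and $\eta_n(2m+\eta_n)=y^2$, we obtain

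$$\langle\rho_n,Z_n-p\rangle=\langle\nu,Z^\circ-p\rangle+(\ell-1+\lambda)t^2-2y^2-\langle h,p\rangle+\eta_n\langle p,\sigma\rangle. \tag{12}$$

Let $p\in\{0,Z_0,\dots,Z_{n-2}\}$. Then $p\in\Gamma_{n-1}$, $\langle h,p\rangle=0$ and $\langle p,\sigma\rangle\ge0$. So (12) is at least $(\ell-1)t^2-2y^2$, which is nonnegative by (11).

Now let $p=Z_{n-1}$, so that $\langle h,p\rangle=t^2$. Property (b) at index $n-1$ gives $\langle\rho_j,Z_j-p\rangle\ge\eta_{n-1}M_j$ for $j\le n-2$. Therefore

$$\langle\nu,Z^\circ-p\rangle=\sum_{j<n}\lambda_j\langle\rho_j,Z_j-p\rangle\ge\eta_{n-1}(m-\lambda M_{n-1}).$$

We also have

$$\eta_{n-1}M_{n-1}\le t^2,\qquad\eta_{n-1}m+\eta_nM_{n-1}=ty\cosh(s_n-s_{n-1})\ge ty.$$

Hence (12) is at least $(\ell-2)t^2+ty-2y^2$, which is nonnegative by (11). This completes the induction.

*The set.* Let $\mathcal Q=\bigcap_n\Gamma_n$. It contains $0$ and every $Z_n$, and $\rho_n\in N_{\mathcal Q}(Z_n)$. Thus $P_{\mathcal Q}\mathcal Bu_n=Z_n$, and the constructed sequence is the actual run of the rule on $\mathcal Q$. Finally, $\|\rho_n\|^2\ge t_n^2+M_n^2\ge2t_n^2$, and $\|\rho_n\|\le\|u_n\|$ because $0\in\mathcal Q$. ∎

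**Corollary 1** *Fix steps with $\ell_n\ge2$ and an extrapolation rule.*

*(i) If $\sum\max\{3-\ell_n,0\}<\infty$, there is a consistent problem with $\inf_n\|\rho(u_n)\|>0$. If $\inf_n\ell_n>3$, there is one on which $\|u_n\|$ grows at least geometrically.*

*(ii) Under Assumption 2, there is a consistent problem with $u_0\notin\Omega$ and*

$$\|\rho(u_n)\|\ge\tfrac19\|\mathcal B\|\operatorname{dist}(u_0,\Omega)\prod_{j<n}\frac{\ell_j}{3}\qquad\text{for all }n\ge0.$$

**Proof** If $\ell_n>3$, take $\kappa_n=\sqrt{(\ell_n-1)/2}$. Otherwise, let $\kappa_n\in[\frac12,1]$ solve $2\kappa_n^2-\kappa_n+2=\ell_n$. Both choices satisfy (11). In the second case,

$$3-\ell_n=(1-\kappa_n)(1+2\kappa_n)\ge2(1-\kappa_n).$$

Assertion (i) now follows from Theorem 3.

For (ii), put $\varepsilon_n=3/\ell_n-1=d_n/a_n$. Since $a_n\ge1+nd_n$ and $d_n\le\frac12$, we have $\varepsilon_n\le1/(n+2)$. Thus

$$3\kappa_n=\ell_n-2(1-\kappa_n)^2\ge\ell_n\Big(1-\frac{3\varepsilon_n^2}{2(1+\varepsilon_n)}\Big)\ge\ell_n\Big(1-\frac{3}{2(n+2)(n+3)}\Big).$$

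The last fractions sum to $\frac34$, so $\prod_{j<n}\kappa_j\ge1/(4a_n)$. It remains to note that $\operatorname{dist}(u_0,\Omega)\le3$ and $\sqrt2/12>1/9$. ∎

**Remark 2** Theorem 1, Corollary 1(i) and the classical CQ theorem show that a constant step admits a rule with vanishing residual on all problems exactly when $\ell<3$. This limit comes from nonlinearity. For unconstrained quadratics, Polyak's method with momentum $\theta\in[0,1)$ is stable for $\ell<2(1+\theta)$, which reaches every $\ell<4$.

We next consider Yang's relaxation. Here $\mathcal Q=\{q\le0\}$ for a convex function $q$, and iteration $n$ replaces $\mathcal Q$ by

$$\mathcal Q_n=\{y:q(\mathcal Bu_n)+\langle\zeta_n,y-\mathcal Bu_n\rangle\le0\},\qquad\zeta_n\in\partial q(\mathcal Bu_n).$$

The rule now observes $q(\mathcal Bu_j)$ and $\zeta_j$ for $j\le n$.

**Theorem 4** *Let $\mathcal B=I$, $u_0=f_0$ and $\ell_n>0$. For every such rule there are a $1$-Lipschitz convex function $q$ with $q(0)=0$ and a choice of subgradients for which the relaxed scheme satisfies*

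$$\|u_n\|\ge q(u_n)\ge\frac1{\sqrt2}\prod_{j<n}\frac{\ell_j}{2}\qquad(n\ge0).$$

*In particular, the constraint violation does not vanish for any constant $\ell\ge2$.*

**Proof** We construct $\zeta_n\in F_{n+1}$ with $\|\zeta_n\|\le1$, maintaining $u_n\in F_n$ and $x_n:=\langle u_n,f_n\rangle>0$. Among $0$ and the projections of $\zeta_0,\dots,\zeta_{n-1}$ onto $F_{n-1}$, let $\psi$ maximize $\langle\psi,u_n\rangle$. Put

$$\mu=\frac{\langle\psi,u_n\rangle}{x_n}\ge0,\qquad\zeta_n=\frac{\mu\psi+f_n-f_{n+1}}{\sqrt{2+\mu^2}}.$$

Then $\|\zeta_n\|\le1$. We report $\zeta_n$ and the value

$$q_n=\langle\zeta_n,u_n\rangle=\frac{(1+\mu^2)x_n}{\sqrt{2+\mu^2}}\ge\max\{\mu,2^{-1/2}\}\,x_n.$$

The next iterate is $w_n-\ell_nq_n\zeta_n/\|\zeta_n\|^2$, so

$$x_{n+1}\ge\ell_nx_n\frac{1+\mu^2}{2+\mu^2}\ge\frac{\ell_nx_n}{2}.$$

We claim that $\langle\zeta_i,u_j\rangle\le q_j$ for all $i,j$. Assume this for $i,j<n$, and let $j<n$. Since $\langle\zeta_j,f_n\rangle\le0$, we have $\langle\zeta_j,u_n\rangle\le\mu x_n\le q_n$. Also, $\langle\psi,u_j\rangle$ is either $0$ or $\langle\zeta_i,u_j\rangle$ for some $i<n$. As $q_j>0$, this gives $\langle\zeta_n,u_j\rangle\le q_j$, and the claim follows.

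Thus $q=\sup_i\langle\zeta_i,\cdot\rangle$ satisfies $q(u_n)=q_n$ and $\zeta_n\in\partial q(u_n)$, as required. ∎

## 5 The alternating golden ratio algorithm

We return to general $\mathcal C$ and exact projections, and apply (2) only at odd indices. We also allow negative weights, which give an alternated inertial term. Monotonicity along even iterates is a known feature of alternated inertia when the gradient is taken at the extrapolated point [24].

> **Algorithm 3** Alternating golden ratio algorithm with perturbations
>
> **Initialization:** Take $\xi\in[-1,1]$, $\ell=\tau\|\mathcal B\|^2>0$ and $u_0\in\mathcal C$.
>
> **Step 1.** Compute $u_{2n+1}=P_{\mathcal C}(u_{2n}-\tau\nabla g(u_{2n}))$.
>
> **Step 2.** Compute $v_{2n+1}=(1-\xi)u_{2n+1}+\xi u_{2n}$.
>
> **Step 3.** Compute $u_{2n+2}=P_{\mathcal C}(v_{2n+1}-\tau\nabla g(u_{2n+1})+e_n)$, where $e_n=p_n-\beta_nu_{2n}$.

Define

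$$\Lambda(\xi)=\begin{cases}2-\xi,&1-\sqrt2\le\xi\le1,\\1/|\xi|,&-1\le\xi\le1-\sqrt2.\end{cases}$$

Its maximum is $\Lambda(1-\sqrt2)=1+\sqrt2$.

**Theorem 5** *With $\beta_n=0$ and $p_n=0$, Algorithm 3 converges weakly to a solution of every consistent problem, from every $u_0\in\mathcal C$, if and only if $\ell<\Lambda(\xi)$. If $\ell<\Lambda(\xi)$ and Assumption 1 holds instead, then $u_n\to P_\Omega0$ strongly.*

**Proof** *Descent.* Let $\ell<\Lambda=\Lambda(\xi)$. Write $x=u_{2n}$, $y=u_{2n+1}$, $x^+=u_{2n+2}$, $D=x-y$, $S=y-x^+$ and $\Delta^2=\|D\|^2+\|S\|^2$. Then

$$D-\ell\nabla g(x)\in N_{\mathcal C}(y),\qquad S+\xi D+e_n-\ell\nabla g(y)\in N_{\mathcal C}(x^+). \tag{13}$$

For $\alpha\in[0,1)$, put $X=(1-\alpha)D-\alpha S$ and $Y=D+S-X$. By (4) and Young's inequality,

$$\begin{aligned}g(x)-g(y)&\ge\langle\nabla g(y),D\rangle+\langle\nabla g(x)-\nabla g(y),X\rangle-\tfrac12\|X\|^2,\\g(y)-g(x^+)&\ge\langle\nabla g(y),S\rangle-\tfrac12\|S\|^2.\end{aligned}$$

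Note that $X=(1-\alpha)x+\alpha x^+-y$ and $Y=(y-x^+)+\alpha(x-x^+)$. The two normal vectors in (13) thus have nonpositive inner products with $X$ and $Y$, respectively. Adding the estimates gives

$$\ell\big(g(x)-g(x^+)\big)\ge\Phi_\ell+\langle e_n,Y\rangle,$$

where

$$\begin{aligned}\Phi_\ell&=\langle D,X\rangle+\langle S+\xi D,Y\rangle-\tfrac\ell2(\|X\|^2+\|S\|^2)\\&=\big[1-\alpha+\xi\alpha-\tfrac\ell2(1-\alpha)^2\big]\|D\|^2+\big[\xi(1+\alpha)+\ell\alpha(1-\alpha)\big]\langle D,S\rangle\\&\quad+\big[1+\alpha-\tfrac\ell2(1+\alpha^2)\big]\|S\|^2.\end{aligned}$$

If $\xi\ge1-\sqrt2$, take $\alpha=\sqrt2-1$. Then

$$\Phi_\Lambda=(2-\sqrt2)(1+\sqrt2-\Lambda)\|D+S\|^2\ge0.$$

If $\xi=-\kappa\le1-\sqrt2$, take $\alpha=(1-\kappa)/(1+\kappa)$. Then

$$\Phi_\Lambda=\frac{(1+\kappa)^2-2}{\kappa(1+\kappa)^2}\|S-\kappa D\|^2\ge0.$$

In both cases $\Phi_\ell\ge\frac{\Lambda-\ell}{2}(\|X\|^2+\|S\|^2)$, which is positive definite in $(D,S)$. Hence, for some $c_0>0$,

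$$g(x^+)\le g(x)-c_0\Delta^2+O(\|e_n\|^2). \tag{14}$$

*Convergence.* For $z\in\Omega$, (13) and Lemma 1 give

$$\begin{aligned}\langle D,y-z\rangle&\ge\ell\big(\|\rho(x)\|^2-\|\rho(x)\|\|D\|\big)\ge-\tfrac\ell4\|D\|^2,\\\langle S+\xi D+e_n,x^+-z\rangle&\ge\ell\big(\|\rho(y)\|^2-\|\rho(y)\|\|S\|\big)\ge\tfrac\ell4\|\rho(x)\|^2-\tfrac\ell2\Delta^2.\end{aligned}$$

The last step uses $\|\rho(x)\|\le\|\rho(y)\|+\|D\|$. Since $x-x^+=(1-\xi)D+(S+\xi D)$ and $\xi\le1$, we deduce

$$\|x^+-z\|^2\le\|x-z\|^2-\tfrac\ell2\|\rho(x)\|^2+2\langle e_n,x-z\rangle+O(\Delta^2+\|e_n\|^2).$$

Add a sufficiently large multiple $A$ of (14). Then (6) holds with

$$x_n=u_{2n},\qquad W_n=\|x_n-z\|^2+Ag(x_n),\qquad\chi_n=\|\rho(x_n)\|^2+\Delta^2.$$

Its second inequality follows from $g(x^+)\le\frac12\|x^+-z\|^2$.

Under Assumption 1, Lemma 2 gives $u_{2n}\to P_\Omega0$. The odd iterates have the same limit, because the map in Step 1 is continuous and fixes solutions. If $e_n=0$, then $\sum\chi_n<\infty$ and $W_n$ converges. Opial's lemma and $u_{2n}-u_{2n+1}\to0$ give weak convergence.

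*Sharpness.* Take $\mathcal H_1=\mathcal H_2=\mathcal C=\mathbb R$, $\mathcal B=I$ and $e_n=0$. For $\mathcal Q=\{0\}$,

$$u_{2n+2}=\big(1-(2-\xi)\ell+\ell^2\big)u_{2n},$$

and the factor is at least $1$ when $\ell\ge2-\xi$.

Now let $\xi=-\kappa\in[-1,0)$ and $\kappa\ell\ge1$. Take $\mathcal Q=[-a,a]$ with $a=(1+\kappa)\ell/2-1\ge0$, and $u_0=a+1$. Then $u_1=a+1-\ell\in\mathcal Q$ and $u_2=a+1-(1+\kappa)\ell=-u_0$. By symmetry, the iterates cycle. ∎

## 6 Examples

The following examples are exact calculations.

**Example 1** Let $\ell_n=3-c/(n+3)$ with $0<c\le3$. Then

$$\frac{d_{n+1}}{d_n}=\frac{n+3}{n+4-c/3}\le1,$$

so Assumption 2 holds, and $a_n$ has order $n^{c/3}$. By Theorem 2 and Corollary 1, the optimal worst-case residual has exact order $n^{-c/3}$. For $c=3$, Algorithm 2 gives $\|\rho(u_n)\|\le10\|\mathcal B\|\operatorname{dist}(u_0,\Omega)/(n+2)$. For $c<3$, no extrapolation rule attains order $1/n$.

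**Example 2** Let $\mathcal C=\mathbb R$, $\mathcal Q=\{0\}$, $\mathcal B=I$ and $\tau=2.8$. The CQ algorithm gives $u_n=(-1.8)^nu_0$. Algorithm 1 with $e_n=0$ gives $u_n=2(-0.9)^nu_0$ for $n\ge1$.

## 7 Conclusion

For consistent problems, constant steps and gradients taken at the current iterate, the step length limits are as follows.

| Method | Limit of $\tau\lVert\mathcal B\rVert^2$ |
|---|---|
| Alternating golden ratio step, $\xi=1/\phi$ | $3-\phi$ |
| Half-space relaxation, best extrapolation rule | $2$ |
| Alternating golden ratio step, best $\xi\in[-1,1]$ | $1+\sqrt2$ |
| Exact projections, best extrapolation rule | $3$ |

One golden ratio average and one inertial term reach every step in $(1,3)/\|\mathcal B\|^2$, and further inertial terms cannot raise the upper limit. Unlike the algorithms of [11], ours use $\|\mathcal B\|$ and exact projections. We have not determined the optimal rate for schedules outside Assumption 2, or the limit for arbitrary rules in a fixed finite dimension.
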